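\documentclass[onecolumn,pre,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\Cp}{\mathbb{C}^+}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Genuine and Measured Relaxation Spectra of Reversible Gaussian Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The autocorrelation times of $N$ degrees of freedom are often read off from the eigenvalues of $\ec_0^{-1}\ec_1$, where $\ec_0$ and $\ec_1$ are the equal-time and the symmetrized lag-one covariance matrices of a trajectory of length $T$. We determine these eigenvalues, in the limit $N/T\to r\in(0,1)$, for stationary reversible Gaussian Markov chains with any covariance and any distribution of uniformly bounded autocorrelation times. One explicit scalar function gives the eigenvalue density. If the top mode is not anticorrelated, it also gives the largest eigenvalue, and a sharp bound on that eigenvalue when only $N$ linear observables of a larger chain are recorded. We prove that the limiting density determines the genuine relaxation spectrum, and we express the genuine spectral moments in closed form through measured lagged covariances.
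\end{abstract}

\maketitle

Time-lagged covariance matrices are a standard tool for finding the slow degrees of freedom of a large system. They appear in the variational method of lattice field theory \cite{lw}, in blind separation of signals \cite{ms} and in the analysis of molecular dynamics \cite{nn,ph}. In each case the generalized eigenvalues of two such matrices are interpreted as decay factors. When the number of observables is comparable to the number of measurements, noise changes these eigenvalues at leading order.

The ensemble which we study consists of centred Gaussian vectors $x_1,\dots,x_T\in\mathbb{R}^N$ with the two-point function
\begin{equation}
\langle x_\alpha x_\beta^\tau\rangle=\C^{1/2}\,\B^{|\alpha-\beta|}\,\C^{1/2}\ .
\label{model}
\end{equation}
Here $\tau$ denotes transposition, $\C$ is positive definite, and $\B$ is symmetric with eigenvalues $b_1\ge\dots\ge b_N$ in $(-1,1)$. We call them the genuine relaxation spectrum. The $i$-th mode has the autocorrelation time $-1/\ln|b_i|$. Every centred, stationary, nondegenerate Gaussian Markov chain obeying detailed balance has the form (\ref{model}). The matrices $\B$ and $\C$ need not commute.

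From one trajectory we form the covariance matrices
\begin{equation}
\ec_0=\frac1{2T}\sum_{\alpha=1}^{T-1}\left(x_\alpha x_\alpha^\tau+x_{\alpha+1}x_{\alpha+1}^\tau\right),\qquad
\ec_k=\frac1{2T}\sum_{\alpha=1}^{T-k}\left(x_\alpha x_{\alpha+k}^\tau+x_{\alpha+k}x_\alpha^\tau\right),\quad k\ge1\ .
\label{ck}
\end{equation}
The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\ec_0^{-1}\ec_1$ lie in $[-1,1]$ and are the usual estimators of the $b_i$. We call them the measured relaxation spectrum. Their distribution does not depend on $\C$.

If $\B$ is a multiple of the identity, the right hand side of (\ref{model}) factorizes into a spatial and a temporal part. Burda, Jurkiewicz and Wac\l{}aw \cite{bjw} related the genuine and the measured spectra of covariance matrices for factorized correlations, and worked out the case of one exponential autocorrelation time. They proposed dynamical Monte Carlo data as an application, but left aside the situation in which different degrees of freedom have different autocorrelations. This is the normal situation for a Markov chain, and it is the subject of the present paper.

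Several related problems have been solved since. Error bounds for measured relaxation spectra, suited to long trajectories, are given in \cite{web}. The spectrum of a single lagged covariance matrix is studied in \cite{lap,nt}. Ratios of covariance matrices are understood for random walks and their small-rank perturbations, in the theory of cointegration \cite{ow,bg}. A free-convolution description of the noise in a related slow-mode statistic appears in \cite{tmz}, where detection thresholds are left open. For general Gaussian correlations one can write down planar, or canonical, equations \cite{gir,hln}, but their unknowns are functions or large matrices. To our knowledge, neither a closed relation between the $b_i$ and the $\lambda_i$ nor an inversion theorem was known for general $\B$.

As in \cite{bjw}, we distinguish the {\bf direct problem}, in which the genuine spectrum is given, from the {\bf inverse problem}, in which it has to be reconstructed. Throughout we assume that, as $N\to\infty$,
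\begin{equation}
\frac NT\to r\in(0,1)\ ,\qquad |b_i|\le\bar b\ ,\qquad \frac1N\sum_{i=1}^N\delta_{b_i}\to\mu\quad\mbox{weakly},
\label{hyp}
\end{equation}
with a fixed $\bar b\in(0,1)$. No regularity of $\mu$ is required. The genuine moments and their generating function are
\begin{equation}
M_k=\int b^k\,d\mu(b)\ ,\qquad M(Z)=\int\frac{b\,d\mu(b)}{Z-b}\ ,
\end{equation}
so that $M(Z)=\sum_{k\ge1}M_kZ^{-k}$ for $|Z|>\bar b$.

For an ordinary covariance matrix of independent samples, the Marchenko--Pastur equation \cite{mp} can be written as the change of variable $z=Z(1+rM_{\C}(Z))$, where $M_{\C}$ generates the moments of $\C$ \cite{bgjj,bjw}. Its counterpart for relaxation spectra turns out to be
\begin{equation}
\zeta(Z)=\frac12\left(Z+\frac1Z\right)+\frac12\left(Z-\frac1Z\right)\frac{1-r}{1+rM(Z)-rM(1/Z)}\ .
\label{zeta}
\end{equation}
For $r=0$ this is the identity map.

\medskip\noindent{\bf Theorem 1.} {\it Assume (\ref{model}) and (\ref{hyp}). For real $\lambda$ the equation $\zeta(Z)=\lambda$ has at most one solution with $|Z|<1$ and $\im Z>0$. Put
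\begin{equation}
\rho(\lambda)=\frac{1-r}{\pi r}\,\frac{|\im u|}{|u-\lambda|^2}\ ,\qquad u=\frac12\left(Z+\frac1Z\right),
\label{rho}
\end{equation}
if the solution exists, and $\rho(\lambda)=0$ otherwise. Then $\rho$ is a probability density, and almost surely $\frac1N\sum_i\delta_{\lambda_i}$ converges weakly to $\rho(\lambda)d\lambda$.}
\medskip

The reason for a closed formula is the following. After passing to modes and Fourier components, and up to a rescaling and boundary terms, the data have independent entries with variances $1/(1-q_i\kappa_\alpha)$. Here $q_i=2b_i/(1+b_i^2)$ and $\kappa_\alpha$ is the cosine of a frequency. In \cite{bjw} the table of variances has rank one, while here it is a Cauchy matrix. For such a table the planar equations become a Wiener--Hopf factorization of one known function (Appendix 1). The density depends only on the non-real zeros of that function (Appendix 2). Complex Gaussian matrices with Cauchy variances were introduced by Borodin and P\'ech\'e \cite{bp}, who found the law of their singular values. Densities described by a unique non-real root are also familiar from interlacing particle systems \cite{met}.

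In applications the most important number is $\lambda_1$, since it estimates the longest autocorrelation time. Moreover, one usually records only some observables of a much larger system, and these do not form a Markov chain. Without noise, the Rayleigh--Ritz principle states that no choice of observables gives an eigenvalue above $b_1$ \cite{nn}. For $r>0$ this is false. The next theorem gives the sharp replacement.

\medskip\noindent{\bf Theorem 2.} {\it Let the chain (\ref{model}) take values in $\mathbb{R}^L$, where $L=L(N)\ge N$ is arbitrary and $\bar b\ge b_1\ge\dots\ge b_L\ge-\bar b$. Let (\ref{ck}) be computed from the vectors $\W x_\alpha$, where $\W$ is any deterministic $N\times L$ matrix of rank $N$. Assume that (\ref{hyp}) holds for $b_1,\dots,b_N$ and that $b_1\to b_*\ge0$. Then almost surely
\begin{equation}
\limsup_{N\to\infty}\lambda_1\le\lambda_*:=\inf_{b_*<Z<1}\zeta(Z)\ ,
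\label{edge}
\end{equation}
and $b_*\le\lambda_*<1$. If $L=N$, then $\lambda_1\to\lambda_*$ almost surely.}
\medskip

In particular, the bound is attained when the observables are the $N$ modes with the largest $b_i$. The point $b_*$ may lie outside the support of $\mu$, so (\ref{edge}) covers both the edge of the bulk and an isolated slow mode. The proof is in Appendix 3.

We now turn to the inverse problem. It does not reduce to reading (\ref{zeta}) backwards, because $\rho(\lambda)$ gives only one real condition on the complex number $u$. Nevertheless no information is lost, and if higher lags are used, the inversion is explicit.

\medskip\noindent{\bf Theorem 3.} {\it Assume (\ref{model}) and (\ref{hyp}).

(i) For every $k\ge1$, $\frac1N\Tr\ec_0^{-1}\ec_k$ converges almost surely to a number $m_k$ depending only on $r$ and $\mu$. The $m_k$ decay geometrically, and for all real $\theta$
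\begin{equation}
\sum_{k\ge1}M_k\sin k\theta=\frac{\sum_{k\ge1}m_k\sin k\theta}{1-r-2r\sum_{k\ge1}m_k\cos k\theta}\ .
\label{inv}
\end{equation}
The denominator is strictly positive.

(ii) For fixed $r$, the map $\mu\mapsto\rho(\lambda)d\lambda$ is injective and weakly continuous on the probability measures on $[-\bar b,\bar b]$.}
\medskip

By (i), every genuine moment is a Fourier coefficient of a function built from the data, with no knowledge of $\C$ or of the modes. By (ii) and compactness, the measured eigenvalues alone also suffice: a measure on $[-\bar b,\bar b]$ whose image is closest to $\frac1N\sum_i\delta_{\lambda_i}$ in the Wasserstein distance converges almost surely to $\mu$. Theorem 3 is proved in Appendix 4.

Let us look at some examples. Suppose first that all but a vanishing fraction of the modes are white noise. Then $M=0$ and $\zeta(Z)=(1-r/2)Z+r/(2Z)$. We recover the known density of a randomly compressed arcsine law,
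\[
\rho(\lambda)=\frac{\sqrt{r(2-r)-\lambda^2}}{\pi r(1-\lambda^2)}\ ,\qquad \lambda^2<r(2-r)\ .
\]
Theorem 2 gives a transition of the Baik--Ben Arous--P\'ech\'e type \cite{bbp}:
\begin{equation}
\lambda_*=\begin{cases}\sqrt{r(2-r)}\ ,& b_*\le\sqrt{r/(2-r)}\ ,\\[1mm]
b_*+r\,\dfrac{1-b_*^2}{2b_*}\ ,& b_*>\sqrt{r/(2-r)}\ .\end{cases}
\end{equation}
For a general bulk $\mu$ we have $\zeta(1)=1$ and $\zeta'(1)=1-r$. Hence $1-\lambda_*\sim(1-r)(1-b_*)$ if $b_*\to1$ after the large $N$ limit, with $\mu$ fixed. The autocorrelation time of an isolated, very slow mode is therefore overestimated by the factor $1/(1-r)$, whatever the bulk is.

Next take the exponential ensemble of \cite{bjw}, in which all $b_i$ equal $b=e^{-1/t}$ and $M(Z)=b/(Z-b)$. Appendix 4 shows that $m_k=\hat b^k$, where $\hat b\in(0,b)$ solves
\begin{equation}
\frac{1-r}{\hat b}+(1+r)\hat b=\frac1b+b\ .
\label{bhat}
\end{equation}
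The measured autocorrelation is again exponential, but decays too fast. This ensemble is also extremal. For real $Z\in(b,1)$, the value of $\zeta(Z)$ over all $\mu$ supported in $[-\bar b,b]$ is largest at $\mu=\delta_b$, as one sees from (\ref{w}) below. By Theorem 2, among all reversible Gaussian chains with $0\le b_*\le b$ and all choices of linear observables, the single exponential produces the largest limiting $\lambda_1$.

In conclusion, under the assumptions (\ref{hyp}) the function (\ref{zeta}) solves the direct problem for reversible Gaussian Markov chains. The inverse problem has a unique solution, whose moments are given by (\ref{inv}). For partially observed chains we have obtained the sharp bound (\ref{edge}), but not the density. We have not treated non-Gaussian chains, autocorrelation times growing with $N$, or fluctuations. The last question seems accessible for complex data, because the complex version of the integral (\ref{IQ}) is a determinant \cite{gr}.

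\section*{Appendix 1}

Here we derive the planar equations and factorize them. The plain letters $c,C$ denote positive constants independent of $N$, and $\Cp$ is the upper half-plane. For $T\times T$ matrices we write $\tr=\frac1T\Tr$. We put $q=2b/(1+b^2)$, an increasing function of $b$, and define $q_i$, $\bar q$, $q_*$ accordingly. In integrals over $\mu$, $q$ means $q(b)$.

\medskip\noindent{\it Reduction.}
Let $a_1=a_T=1/2$ and $a_\alpha=1$ otherwise. Let $\K$ be the symmetric $T\times T$ matrix whose only nonzero entries are $K_{\alpha,\alpha+1}=K_{\alpha+1,\alpha}=1/(2\sqrt{a_\alpha a_{\alpha+1}})$. It is similar to the transition matrix of the reflecting random walk, so its eigenvalues are $\cos(\pi j/(T-1))$, $j=0,\dots,T-1$. Their empirical measure $\nu_T$ converges to the arcsine law $d\nu=d\kappa/(\pi\sqrt{1-\kappa^2})$.

The components $f_{i\alpha}$ of $\C^{-1/2}x_\alpha$ in an eigenbasis of $\B$ are independent autoregressive sequences. Each has density proportional to the exponential of $-\frac12[f_1^2+\sum_\alpha(f_{\alpha+1}-bf_\alpha)^2/(1-b^2)]$. Define
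\[
X_{i\alpha}=\left(\frac{a_\alpha(1+b_i^2)}{T(1-b_i^2)}\right)^{1/2}f_{i\alpha}\ .
\]
The pair $(\ec_0,\ec_1)$ is congruent to $(\X\X^\tau,\X\K\X^\tau)$. Expanding the quadratic form shows that the rows $\xi_i$ of $\X$ have covariances $\Sigma_i/T$, where
\[
\Sigma_i^{-1}=1-q_i\K+\sqrt{1-q_i^2}\,(e_1e_1^\tau+e_Te_T^\tau)\ .
\]
With $\R_q=(1-q\K)^{-1}$, the only properties of $\Sigma_i$ that we use are
\begin{equation}
\tfrac13\le\Sigma_i\le\R_{q_i}\le(1-\bar q)^{-1}\ ,\qquad \mbox{rank}\,(\R_{q_i}-\Sigma_i)\le2\ .
\label{Sig}
\end{equation}

Any centred Gaussian $N\times T$ matrix $\Y$ whose entries have a joint covariance between $1/(3T)$ and $C/T$ satisfies, for large $N$,
\begin{equation}
c\le\Y\Y^\tau\le C\qquad\mbox{with probability at least }1-e^{-cN}.
\label{sv}
\end{equation}
The upper bound is the usual net estimate. For the lower bound, $|\Y^\tau v|\le2\epsilon$ has probability at most $(C\epsilon)^T$ for a fixed unit vector $v$. It suffices to test $(C/\epsilon)^N$ vectors, and since $r<1$ the union bound succeeds for small $\epsilon$.

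Let the rows of $\U$ and of $\U_\perp$ be orthonormal bases of the row space of $\X$ and of its orthogonal complement. Put $\Pi=\U^\tau\U$. The $\lambda_i$ are the eigenvalues of $\Lambda=\U\K\U^\tau$.

\medskip\noindent{\it Planar equations.}
For $z\in\Cp$ put $\D=z-\K$, $\G=(\X\D\X^\tau)^{-1}$ and
\begin{equation}
\HH=\D-\D\X^\tau\G\X\D=\D-\D\U^\tau(z-\Lambda)^{-1}\U\D=\U_\perp^\tau\left(\U_\perp\D^{-1}\U_\perp^\tau\right)^{-1}\U_\perp\ .
\label{H}
\end{equation}
The last equality holds because both sides annihilate the row space and map $\D^{-1}v$ to $v$ for $v\in\ker\X$. The second form gives $\|\HH\|\le C_z$. The third gives $\im\HH\ge c_z(1-\Pi)$. Both bounds are locally uniform in $z$.

Let $\HH^{(i)}$ be defined in the same way with the $i$-th row removed. It obeys the same norm bound and is independent of $\xi_i$. Block inversion shows that $\HH-\HH^{(i)}$ has rank one, that $1/G_{ii}=\xi_i^\tau\HH^{(i)}\xi_i$, and that $\D\X^\tau\G e_i=G_{ii}\HH^{(i)}\xi_i$. Consequently
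\begin{equation}
\tr\K^k(1-\HH\D^{-1})=\frac1T\sum_{i=1}^N\frac{\xi_i^\tau\K^k\HH^{(i)}\xi_i}{\xi_i^\tau\HH^{(i)}\xi_i}\ ,\qquad k\ge0\ .
\label{exact}
\end{equation}
For a deterministic matrix $\mathbf A$, the form $\xi_i^\tau\mathbf A\xi_i$ differs from $\tr\mathbf A\Sigma_i$ by more than $T^{-1/4}\|\mathbf A\|$ with probability at most $Ce^{-c\sqrt T}$. By (\ref{Sig}) and the Borel--Cantelli lemma, almost surely
\begin{equation}
\max_i\left|\xi_i^\tau\K^k\HH^{(i)}\xi_i-\tr\R_{q_i}\K^k\HH\right|\to0
\label{quad}
\end{equation}
for all $k$ and a countable dense set of $z$. Equicontinuity extends this to all $z\in\Cp$.

Fix an outcome for which (\ref{quad}) holds and the bounds (\ref{sv}) hold for $\X$ and all large $N$. We have $|\tr f(\K)\HH|\le C_z\int|f|d\nu_T$. By Montel's theorem, every subsequence has a further subsequence along which
\[
\tr f(\K)\HH\to\int f h_z\,d\nu
\]
for all continuous $f$, locally uniformly in $z\in\Cp$. Here $|h_z|\le C_z$, $\im h_z\ge0$ and $\int\im h_z\,d\nu>0$. Suppressing the index $z$, define
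\begin{equation}
\begin{gathered}
\psi(u)=\int\frac{h\,d\nu}{u-\kappa}\ ,\qquad\Psi(q)=\int\frac{h\,d\nu}{1-q\kappa}\ ,\qquad g(q)=\frac1{\Psi(q)}\ ,\\
\phi(u)=r\int\frac{g\,d\mu}{1-qu}\ ,\qquad\chi(u)=1+(z-u)\phi(u)\ .
\end{gathered}
\label{defs}
\end{equation}
The function $g$ is bounded, because $\im\Psi\ge\frac12\int\im h\,d\nu$. The function $\psi$ is analytic off $[-1,1]$, including infinity. The functions $\phi$ and $\chi$ are analytic off the real half-lines $|u|\ge1/\bar q$. All three are jointly analytic in $z$ and $u$.

The limit of (\ref{exact}) is $1-h/(z-\kappa)=h\phi(\kappa)$, that is,
\begin{equation}
h(\kappa)\chi(\kappa)=z-\kappa\qquad\nu\mbox{-almost everywhere}.
\label{planar}
\end{equation}
Since $h$ is bounded, $\chi$ has no zero on $[-1,1]$.

\medskip\noindent{\it Factorization.}
We need the following identity in a slightly more general setting.

\medskip\noindent{\bf Lemma 1.} {\it Let $z\in\mathbb C$, let $\nu'$ be a probability measure on $[-1,1]$, and let $\gamma$ be a finite complex measure on $[-\bar q,\bar q]$. Put $\phi(u)=\int d\gamma/(1-qu)$ and $\chi(u)=1+(z-u)\phi(u)$. Suppose that $\chi\neq0$ on $[-1,1]$. Put $h=(z-\kappa)/\chi(\kappa)$, and define $\psi,\Psi$ as in (\ref{defs}) with $\nu'$ in place of $\nu$. Then, whenever $u\notin[-1,1]$ and $1/u\notin\mbox{\rm supp}\,\gamma$,}
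\begin{equation}
\psi(u)\chi(u)=1-(u-z)\int\frac{d\nu'}{u-\kappa}-\int\frac{1-qz}{1-qu}\,\Psi(q)\,d\gamma(q)\ .
\label{lemma}
\end{equation}

\noindent{\it Proof.} The partial fraction decomposition
\[
\frac1{(u-\kappa)(1-qu)}=\frac1{1-q\kappa}\left(\frac1{u-\kappa}+\frac q{1-qu}\right)
\]
gives
\[
\phi(u)\psi(u)=\int\frac{h(\kappa)\phi(\kappa)}{u-\kappa}\,d\nu'+\int\frac{q\Psi(q)}{1-qu}\,d\gamma\ .
\]
On $[-1,1]$ we have $h\phi=1-1/\chi$. Hence $h+(z-u)h\phi=z-u+(u-\kappa)/\chi$, and $\int d\nu'/\chi=1-\int\Psi d\gamma$. Inserting these into $\psi\chi=\psi+(z-u)\phi\psi$ gives (\ref{lemma}). $\square$
\medskip

In our case $\Psi\,d\gamma=r\,d\mu$, so the unknown functions disappear from the right hand side. From now on we regard $\zeta$ as a function of $u=(Z+1/Z)/2$, where $|Z|<1$ and $\sqrt{u^2-1}=u-Z$. Define
\begin{equation}
w(u)=\frac1{\sqrt{u^2-1}}+r\int\frac{q\,d\mu}{1-qu}=\frac{1+rM(Z)-rM(1/Z)}{\sqrt{u^2-1}}\ ,\qquad\mbox{so that}\quad\zeta(u)=u-\frac{1-r}{w(u)}\ .
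\label{w}
\end{equation}
The two forms of $w$ agree because $q/(1-qu)=2bZ/[(Z-b)(1-bZ)]$. Lemma 1 now reads
\begin{equation}
\psi(u)\chi(u)=F_z(u):=1-\frac{u-z}{\sqrt{u^2-1}}-r\int\frac{1-qz}{1-qu}\,d\mu=1-r+(z-u)w(u)\ .
\label{WH}
\end{equation}
Where $w\neq0$, we also have $F_z(u)=w(u)(z-\zeta(u))$.

Finally, $\Tr(z-\Lambda)^{-1}=\Tr\D^{-1}(\D-\HH)\D^{-1}$. Thus $\frac1N\Tr(z-\Lambda)^{-1}$ tends along the subsequence to $s(z)=r^{-1}[(z^2-1)^{-1/2}+\psi'(z)]$. Evaluating (\ref{WH}) and its derivative at $u=z$ gives $\psi(z)=1-r$ and $\psi'(z)=(1-r)\phi(z)-w(z)$. Therefore
\begin{equation}
s(z)=\frac{1-r}r\,\phi_z(z)-\int\frac{q\,d\mu}{1-qz}\ .
\label{stj}
\end{equation}

\section*{Appendix 2}

We prove Theorem 1 by showing that every subsequential limit $s(z)$ is the Stieltjes transform of (\ref{rho}).

\medskip\noindent{\bf Lemma 2.} {\it The function $w$ has no zero in $\Cp$. For real $x$, the function $F_x$ has at most one zero $u_x$ in $\Cp$. This zero is simple and can exist only if $|x|<1$. The set $\Omega=\{u\in\Cp:\im\zeta(u)<0\}$ is connected.}

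\medskip\noindent{\it Proof.} We have $(u^2-1)w(u)=(1-r)(u+V(u))$, where
\[
V(u)=\frac1{1-r}\left(\sqrt{u^2-1}-u+r\int\frac{u-q}{1-qu}\,d\mu\right).
\]
Both $\sqrt{u^2-1}-u=-Z$ and the integrand map $\Cp$ into itself. Hence so does $V$, and $w\ne0$ in $\Cp$. Moreover
\begin{equation}
\zeta=\frac{uV+1}{u+V}\ ,\qquad\frac{\zeta-1}{\zeta+1}=\frac{u-1}{u+1}\cdot\frac{V-1}{V+1}\ .
\label{prod}
\end{equation}
Let $\vartheta_1,\vartheta_2\in(0,\pi)$ be the arguments of the two factors, and put $\vartheta=\vartheta_1+\vartheta_2$. This is a bounded harmonic function, and $\Omega=\{\vartheta>\pi\}$. The value $\zeta$ is real exactly when $\vartheta=\pi$, and then $|\zeta|<1$.

At a boundary point $\kappa\in(-1,1)$ we have $\vartheta_1\to\pi$, while $V$ tends to a point of $\Cp$. So $\zeta(\kappa+i0)$ lies in the open lower half-plane, and $\Omega$ contains a half-disc around each such $\kappa$. These half-discs lie in one component of $\Omega$. Any other component has no boundary point in $(-1,1)$. Since $\vartheta_1\to0$ on the extended real line outside $[-1,1]$, we have $\limsup\vartheta\le\pi$ at all its boundary points except possibly $\pm1$. The maximum principle for bounded harmonic functions excludes such a component.

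For $|x|<1$, equation (\ref{prod}) gives
\[
\zeta(u)-x=\frac{V-x}{u+V}\,\bigl(u-f_x(u)\bigr)\ ,\qquad f_x(u)=\frac{xV(u)-1}{V(u)-x}\ .
\]
The function $f_x$ maps $\Cp$ into itself. It is not the identity, because $\zeta$ takes non-real values. By the Schwarz lemma it has at most one fixed point, and $f_x'\ne1$ there. (Fixed points are used in this way for free convolutions in \cite{bb}.) $\square$
\medskip

On the connected set $\Omega^*=\{\bar u:u\in\Omega\}$ we have $\zeta(u)\in\Cp$. By (\ref{WH}), the product of the analytic functions $\psi_{\zeta(u)}(u)$ and $\chi_{\zeta(u)}(u)$ vanishes there. As $u\to0$ from below, $\zeta(u)$ tends to some $z_0\in\Cp$, and the second factor tends to $\chi_{z_0}(0)\neq0$. Hence
\begin{equation}
\psi_{\zeta(u)}(u)=0\qquad\mbox{for all }u\in\Omega^*.
\label{which}
\end{equation}

\noindent{\it Bounds near the real axis.}
Let $\|g\|$ and $\|h\|$ be the norms in $L^2(\mu)$ and $L^2(\nu)$. Since $1/h=\phi(\kappa)+1/(z-\kappa)$ and $1/(1-q\kappa)\ge1/2$,
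\[
\im h\ge-|h|^2\im\phi(\kappa)=r|h|^2\int\frac{|g|^2\im\Psi}{1-q\kappa}\,d\mu\ge\frac r4|h|^2\|g\|^2\int\im h\,d\nu\ .
\]
Integration gives $\|g\|\|h\|\le2/\sqrt r$, a bound of the type used in \cite{aek}.

Choose $\eta_0>0$ with $\bar q(1+2\eta_0)<1$. Let $z\in\Cp$, $|z|\le1+\eta_0$, and take $u=z+i\eta$ with $0<\eta\le\eta_0$. Then $|w(u)|\le C\eta^{-1/2}$, $|\phi(u)|\le C\|g\|$ and $\int|u-\kappa|^{-2}d\nu\le\eta^{-3/2}$. By (\ref{WH}) and the Cauchy--Schwarz inequality,
\[
1-r-C\eta^{1/2}\le\eta^{-3/4}\|h\|\,(1+C\eta\|g\|)\le\eta^{-3/4}\|h\|+C\eta^{1/4}.
\]
A small fixed $\eta$ gives $\|h\|\ge c$, and hence $\|g\|\le C$. We also have $\|h\|\le C$. Indeed, either $\|g\|$ is bounded below, or it is so small that $|\chi|\ge1/2$ on $[-1,1]$. These constants do not depend on $z$.

By (\ref{stj}), $s$ is bounded near $[-1,1]$. The limiting measure therefore has a bounded density, equal almost everywhere to $-\frac1\pi\lim_{\epsilon\downarrow0}\im s(x+i\epsilon)$.

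\medskip\noindent{\it The density.}
Fix $x\in(-1,1)$. From any sequence $z_n=x+i\epsilon_n\to x$ extract a subsequence along which $g$ and $h$ converge weakly in $L^2$. Then $\psi,\phi,\chi$ converge locally uniformly. Their limits satisfy $\psi\chi=F_x$, $h\chi=x-\kappa$ and $\chi(x)=1$. Since $h\in L^2(\nu)$, the analytic function $\chi$ has no zero on $[-1,1]$.

Write $f^*(u)=\overline{f(\bar u)}$. As $F_x^*=F_x$, we have
\[
\Phi:=\chi/\chi^*=\psi^*/\psi\ .
\]
The domains of $\chi$ and $\psi$ together cover the Riemann sphere, so $\Phi$ is rational. It has modulus one on the extended real line, and $\Phi(x)=1$. Its zeros and poles are non-real zeros of $F_x$, and they are simple. Also,
\begin{equation}
\Phi'(x)/\Phi(x)=-2i\im\phi(x)\ .
\label{logder}
\end{equation}

If $u_x$ does not exist, then $\Phi=1$ and $\im\phi(x)=0$.

Suppose that $u_x$ exists. Since $\zeta$ is locally invertible at $\bar u_x$, there are $u_n\to\bar u_x$ in $\Omega^*$ with $\zeta(u_n)=z_n$. By (\ref{which}), $\psi(\bar u_x)=0$. The zero of $F_x$ is simple, so $\chi(\bar u_x)\ne0$.

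We claim that $\chi(u_x)=0$. Otherwise $\psi(u_x)=0$ and $\Phi=1$. Then $\chi$ is real and positive on $[-1,1]$, so $h$ has the sign of $x-\kappa$. The real and imaginary parts of $\psi(u_x)=0$ imply
\[
\int\frac{(x-\kappa)h(\kappa)}{|u_x-\kappa|^2}\,d\nu=0\ ,
\]
which is impossible.

Thus $\Phi$ is a constant multiple of $(u-u_x)/(u-\bar u_x)$, and (\ref{logder}) gives $\im\phi(x)=-\im u_x/|u_x-x|^2$. In both cases the answer is independent of the subsequences chosen. Together with (\ref{stj}) and Lemma 2, this proves Theorem 1. $\square$

\section*{Appendix 3}

We prove Theorem 2. The interval $b_*<Z<1$ corresponds to $1<u<1/q_*$, with $1/0=\infty$. There $w(u)>(1-r)/u>0$, so $F_\lambda(u)$ has the sign of $\lambda-\zeta(u)$. By (\ref{WH}), $F_Z(u)<0$, and $F_1(u)\to1-r$ as $u\downarrow1$. Hence $b_*\le\lambda_*<1$.

\medskip\noindent{\it Upper bound.}
Now $\X$ has $L$ rows. After a congruence and a redefinition of $\W$, the covariance matrices become $\Y\Y^\tau$ and $\Y\K\Y^\tau$, where $\Y=\W\X$ and $\W\W^\tau=1$. The estimate (\ref{sv}) applies to $\Y$. Fix $\lambda\in(\lambda_*,1)$ and $u\in(1,1/q_*)$ with $F_\lambda(u)>0$. For large $N$ we have $1-q_ju\ge c$ for all $j\le L$.

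We first construct a positive solution of the planar equations at finite $N$. For an $N\times N$ matrix $\Gamma\ge0$ put $\gamma_j=(\W^\tau\Gamma\W)_{jj}$. Use the notation of Lemma 1 with $z=\lambda$, $\nu'=\nu_T$ and $\gamma=\frac1T\sum_j\gamma_j\delta_{q_j}$. We need two observations.

(a) {\it If $\chi(u)\ge0$, then $\Tr\Gamma\le CT$ and $c\le\chi\le C$ on $[-1,1]$.} The hypothesis says that $(u-\lambda)\phi(u)\le1$. This bounds $\sum_j\gamma_j=\Tr\Gamma$, and hence bounds $\chi$ from above. On $[-1,u]$ the function $v\mapsto(v-\lambda)/(1-q_jv)$ has derivative at least $c$. Its value at $u$ is positive and at most $C$. Therefore $(\kappa-\lambda)\phi(\kappa)\le(1-c)(u-\lambda)\phi(u)\le1-c$ for $\kappa\in[-1,1]$.

(b) {\it If in addition $\psi(u)\ge0$, then $\Psi(q_j)\ge c$ for all $j$.} The function $e(\kappa)=(u-\kappa)/(1-q_j\kappa)$ is positive on $[-1,1]$, with derivative at most $-c$. Since $h=(\lambda-\kappa)/\chi$,
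\[
\Psi(q_j)=e(\lambda)\psi(u)+\int\frac{h(\kappa)\,(e(\kappa)-e(\lambda))}{u-\kappa}\,d\nu_T\ge c\int(\lambda-\kappa)^2d\nu_T\ge c\ .
\]

Under these two conditions the matrix $\PP(\Gamma)=\W\diag(\Psi(q_j))\W^\tau$ is positive definite. Let
\[
\mathcal S=\{\Gamma\ge0:\ \chi(u)\ge0,\ \psi(u)\ge0,\ \Gamma\le\PP(\Gamma)^{-1}\}\ .
\]
This set is compact. It contains $0$ for large $N$, because then $\chi=1$ and $\psi(u)\ge F_\lambda(u)-o(1)$.

For $\Gamma\in\mathcal S$ put $n_j=\gamma_j\Psi(q_j)$ and $\mathbf V=\W\diag(\Psi(q_j))^{1/2}$. The $n_j$ are the diagonal entries of $\mathbf V^\tau\Gamma\mathbf V$. This matrix is dominated by $\mathbf V^\tau(\mathbf V\mathbf V^\tau)^{-1}\mathbf V$, a projection of rank $N$. Thus $0\le n_j\le1$ and $\sum_jn_j\le N$. The function $(1-q\lambda)/(1-qu)$ is positive and increasing in $q$. Lemma 1 therefore gives
\[
\psi(u)\chi(u)\ge1-(u-\lambda)\int\frac{d\nu_T}{u-\kappa}-\frac1T\sum_{j=1}^N\frac{1-q_j\lambda}{1-q_ju}=F_\lambda(u)+o(1)>0\ .
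\]
So both scalar constraints are strict everywhere on $\mathcal S$.

Let $\Gamma$ maximize the trace on $\mathcal S$, and put $\Gamma_t=\Gamma+t(\PP(\Gamma)^{-1}-\Gamma)\ge\Gamma$. For small $t>0$ the scalar constraints still hold. Increasing $\Gamma$ increases $\phi$ on $[-1,1]$, and $\partial h/\partial\phi=-h^2$. Hence $\PP(\Gamma_t)\le\PP(\Gamma)$, and
\[
\Gamma_t\le\PP(\Gamma)^{-1}\le\PP(\Gamma_t)^{-1}.
\]
Thus $\Gamma_t\in\mathcal S$, and maximality forces
\begin{equation}
\Gamma=\PP(\Gamma)^{-1}>0\ .
\label{fix}
\end{equation}

We next turn (\ref{fix}) into an operator inequality, using creation operators as in Lehner's norm formula \cite{leh}. Write $\Y=\sum_a\omega_a\Y_a$ with independent standard Gaussian variables $\omega_a$. Let $\ell_a$ be the creation operators on the full Fock space, so that $\ell_a^*\ell_{a'}=\delta_{aa'}$. Put
\[
\Y_+=\sum_a\Y_a\otimes\ell_a\ ,\qquad\Y_-=\sum_a\Y_a\otimes\ell_a^*\ ,\qquad\Y_{\rm free}=\Y_++\Y_-\ .
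\]
By (\ref{Sig}), (\ref{fix}) and the bound $|h|\le C$,
\[
\Y_+^*\Gamma\Y_+=\langle\Y^\tau\Gamma\Y\rangle=\frac1T\sum_j\gamma_j\Sigma_j\le\phi(\K)\ ,\qquad
\Y_-h(\K)\Y_-^*=\langle\Y h(\K)\Y^\tau\rangle=\Gamma^{-1}+O(1/T)\ ,
\]
with the error in operator norm. The first relation says that $\Gamma^{1/2}\Y_+\phi(\K)^{-1/2}$ is a contraction. Hence $\Y_+\phi(\K)^{-1}\Y_+^*\le\Gamma^{-1}$.

Since $\phi>0$ and $\chi>0$ on $[-1,1]$, minimization over $y_+$ gives
\[
(\lambda-\kappa)|y_++y_-|^2+\frac{|y_+|^2}{\phi(\kappa)}\ge h(\kappa)|y_-|^2
\]
for any vectors $y_\pm$. Applying this in each eigenspace of $\K$, with $\D=\lambda-\K$, we obtain
\begin{equation}
\Y_{\rm free}\D\Y_{\rm free}^*\ge\Y_-h(\K)\Y_-^*-\Y_+\phi(\K)^{-1}\Y_+^*\ge-C/T\ .
\label{free}
\end{equation}

To return to random matrices we use the following result of Bandeira, Boedihardjo and van Handel (Theorem 2.1 of \cite{bbvh}). Let $\mathcal L=\mathbf A_0+\sum_a\omega_a\mathbf A_a$ be a self-adjoint Gaussian $n\times n$ matrix. Let $\sigma^2=\|\sum_a\mathbf A_a^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Then, with probability at least $1-e^{-y^2}$, the spectrum of $\mathcal L$ lies within distance
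\[
C\left[(v\sigma)^{1/2}(\log n)^{3/4}+vy\right]
\]
of the spectrum of $\mathbf A_0\otimes1+\sum_a\mathbf A_a\otimes(\ell_a+\ell_a^*)$.

Write $\D=\mathbf J|\D|$, where $\mathbf J$ is a function of $\K$ with eigenvalues $\pm1$. We apply the theorem to
\[
\mathcal L_t=\begin{pmatrix}t&\Y|\D|^{1/2}\\|\D|^{1/2}\Y^\tau&-\mathbf J\end{pmatrix},
\]
whose Schur complement is $t+\Y\D\Y^\tau$. Here $\sigma=O(1)$ and $v=O(T^{-1/2})$, whatever $L$ is. We take $y=T^{1/4}$.

Fix $\epsilon>0$ and a constant $C_1$ that eventually exceeds $\|\Y\D\Y^\tau\|$. By (\ref{free}) and $\|\Y_{\rm free}\|\le C$, the free version of $\mathcal L_t$ has a uniformly bounded inverse for $t\in[\epsilon,C_1]$ and large $N$. Apply the theorem on a sufficiently fine finite grid of $t$, and use $\|\mathcal L_t-\mathcal L_{t'}\|=|t-t'|$. Almost surely, for large $N$, $\mathcal L_t$ is then invertible for all $t\in[\epsilon,C_1]$. Thus $\Y(\lambda-\K)\Y^\tau\ge-\epsilon$, and (\ref{sv}) gives $\lambda_1\le\lambda+\epsilon/c$. Letting $\epsilon\downarrow0$ and $\lambda\downarrow\lambda_*$ proves (\ref{edge}).

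\medskip\noindent{\it Lower bound for $L=N$.}
Fix an outcome as in Appendix 1. Suppose that $\lambda_1\le\lambda-2\epsilon$ along a subsequence, where $\lambda<\lambda_*$ and $\epsilon>0$. Necessarily $|\lambda|<1$. Pass to a further subsequence along which $h_z$ is defined.

Removing a row cannot increase $\lambda_1$. By the second form in (\ref{H}), the matrices $\HH$ and $\HH^{(i)}$ are analytic and locally uniformly bounded on $\Cp\cup\{|z-\lambda|<\epsilon\}$. By Vitali's theorem, (\ref{quad}) and the convergence of $\tr f(\K)\HH$ extend to $z=\lambda$, with a real bounded $h_\lambda$.

At this point $\X\D\X^\tau\ge2\epsilon\X\X^\tau\ge c$, so $\xi_i^\tau\HH^{(i)}\xi_i=1/G_{ii}\ge c$ for every $i$. Hence $\Psi_\lambda(q)\ge c$ on the support of $\mu$ and at $q=q_*$. We may therefore let $z\to\lambda$ in (\ref{planar}). As $h_\lambda$ is bounded and $\chi_\lambda(\lambda)=1$, the function $\chi_\lambda$ is positive on $[-1,1]$. By Lemma 1, (\ref{WH}) holds for $z=\lambda$ and $1<u<1/q_*$.

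The function $h_\lambda=(\lambda-\kappa)/\chi_\lambda$ is negative at $\kappa=1$. Hence $\Psi_\lambda(q)\to-\infty$ as $q\uparrow1$. Since $\Psi_\lambda(q_*)>0$, there is $q\in(q_*,1)$ with $\Psi_\lambda(q)=0$. At $u=1/q$ we get $\psi_\lambda(u)=q\Psi_\lambda(q)=0$. So $F_\lambda(u)=0$ and $\lambda=\zeta(u)\ge\lambda_*$, a contradiction. $\square$

\section*{Appendix 4}

We prove Theorem 3.

\medskip\noindent{\it Part (i).}
By (\ref{H}), $\|\HH/z-(1-\Pi)\|=O(1/|z|)$ as $z\to i\infty$, uniformly in $N$. Along any subsequence of Appendix 1 we thus have
\[
\tr f(\K)(1-\Pi)\to\int fh_\infty\,d\nu\ ,
\]
where $h_\infty$ is the uniform limit of $h_z/z$. It is nonnegative and has integral $1-r$. Define $\psi_\infty$, $g_\infty$, $\phi_\infty$ from $h_\infty$ by (\ref{defs}). Then $g_\infty$ is positive and bounded, and $z\phi_z\to\phi_\infty$. Dividing (\ref{planar}) and (\ref{WH}) by $z$ gives
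\begin{equation}
h_\infty(\kappa)=\frac1{1+\phi_\infty(\kappa)}\ ,\qquad\psi_\infty(u)\,(1+\phi_\infty(u))=w(u)\ .
\label{infty}
\end{equation}
In particular, $h_\infty$ is positive on $[-1,1]$ and analytic near this interval.

The function $h_\infty$ is unique. For a second solution with the same $r$ and $\mu$ we would have
\[
\psi_\infty/\tilde\psi_\infty=(1+\tilde\phi_\infty)/(1+\phi_\infty)\ .
\]
The left side is analytic off $[-1,1]$ and equals $1$ at infinity, being a ratio of Cauchy transforms of positive measures of equal mass. The right side is analytic near $[-1,1]$. By Liouville's theorem both equal $1$.

Let $\mathcal T_k(\cos\theta)=\cos k\theta$ be the Chebyshev polynomial. The congruence of Appendix 1 takes $\ec_k$ to $\X\K_k\X^\tau$, where $\|\K_k\|\le2$ and $\K_k$ differs from $\mathcal T_k(\K)$ only in $O(k)$ rows and columns. Hence
\begin{equation}
\frac1N\Tr\ec_0^{-1}\ec_k=\frac1N\Tr\Pi\,\mathcal T_k(\K)+O(k/N)\ .
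\label{tk}
\end{equation}
It follows that the limits $m_k$ exist almost surely, and that
\[
h_\infty(\cos\theta)=1-r-2r\sum_{k\ge1}m_k\cos k\theta\ .
\]
This proves the geometric decay and the positivity of the denominator in (\ref{inv}).

Since $\int\mathcal T_k(\kappa)\,d\nu/(u-\kappa)=Z^k/\sqrt{u^2-1}$, the second equation in (\ref{infty}) becomes
\[
\Bigl(1-r-2r\sum_{k\ge1}m_kZ^k\Bigr)(1+\phi_\infty(u))=1+rM(Z)-rM(1/Z)\ .
\]
Let $Z\to e^{i\theta}$, use the first equation in (\ref{infty}), and take imaginary parts. The result is (\ref{inv}).

For $\mu=\delta_b$ with $b>0$, we have $1-h_\infty=(1-\hat q/q)/(1-\hat q\kappa)$, where $\hat q=q/(1+rg_\infty)$. This is a multiple of the Poisson kernel with parameter $\hat b$, where $\hat q=2\hat b/(1+\hat b^2)$. Its integral is $r$. Hence $m_k=\hat b^k$ and $1-\hat q/q=r\sqrt{1-\hat q^2}$, which is (\ref{bhat}).

\medskip\noindent{\it Part (ii).}
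Continuity follows from Theorem 1 by a diagonal argument, since that theorem allows any sequence of spectra converging to $\mu$.

Suppose that $\mu$ and $\mu'$ give the same $\rho$. Choose spectra converging to them, with the same $T=T(N)$, and put $\Q=\diag(q_i)$, $\Q'=\diag(q_i')$. Replace $\Sigma_i$ by $\R_{q_i}$ in both ensembles. This preserves (\ref{Sig}), so it changes neither $\rho$ nor the limits of $t_k=\frac1N\Tr\Pi\,\mathcal T_k(\K)$. The density of $\X$ is now proportional to
\[
\exp\left[-\tfrac T2\Tr\X\X^\tau+\tfrac T2\Tr\Q\X\K\X^\tau\right].
\]
For $\Q=0$ we can write $\X=\Sm\U$. Here $\U$ is uniformly distributed among matrices with orthonormal rows, and $\Sm$ is an independent $N\times N$ matrix with density proportional to $|\det\Sm|^{T-N}\exp(-\frac T2\Tr\Sm\Sm^\tau)$. So the law $\mathbb P_{\Q}$ of the row space has a density, relative to the uniform law, proportional to
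\begin{equation}
I_{\Q}(\Lambda)=\int|\det\Sm|^{T-N}\exp\left[-\tfrac T2\Tr\Sm\Sm^\tau+\tfrac T2\Tr\Q\Sm\Lambda\Sm^\tau\right]d\Sm\ .
\label{IQ}
\end{equation}
The integral depends only on the eigenvalues $\lambda_j$ of $\Lambda$.

Take $\Lambda$ diagonal and let $s_j$ be the columns of $\Sm$. Rescaling $s_j$ shows that $s_j^\tau(1-\lambda_j\Q)s_j$ has mean $1$ under the normalized weight in (\ref{IQ}). Therefore
\[
\left|\frac{\partial\log I_{\Q}}{\partial\lambda_j}\right|=\frac T2\left|\langle s_j^\tau\Q s_j\rangle\right|\le\frac{T\bar q}{2(1-\bar q)}\ .
\]
Thus $\Delta=\log(d\mathbb P_{\Q}/d\mathbb P_{\Q'})$ is a function of $\frac1N\sum_j\delta_{\lambda_j}$. It is Lipschitz in the $1$-Wasserstein distance, with constant $CN^2$.

By Theorem 1 there are $\epsilon_N\to0$ such that the event $\mathcal A$, that this empirical measure lies within $\epsilon_N$ of $\rho$, has probability tending to one under both laws. The oscillation of $\Delta$ on $\mathcal A$ is $o(N^2)$. Since $\mathbb P_{\Q}(\mathcal A)/\mathbb P_{\Q'}(\mathcal A)\to1$, we get $\sup_{\mathcal A}|\Delta|=o(N^2)$. As $t_k\to m_k$ under $\mathbb P_{\Q}$, it follows that for every $\delta>0$
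\begin{equation}
\mathbb P_{\Q'}\left(|t_k-m_k|\le\delta\right)\ge e^{-o(N^2)}.
\label{low}
\end{equation}

We compare this with a concentration bound. Put $\Pi_\epsilon=\X^\tau\X(\X^\tau\X+\epsilon)^{-1}$ and
\[
t_{k,\epsilon}=\frac1N\Tr\Pi_\epsilon\mathcal T_k(\K)\ ,\qquad d_\epsilon=1-\frac1N\Tr\Pi_\epsilon\ .
\]
Since $\Pi_\epsilon\le\Pi$ and $\|\mathcal T_k(\K)\|\le1$, we have $|t_k-t_{k,\epsilon}|\le d_\epsilon$. The map $\X\mapsto\Pi_\epsilon$ is $\epsilon^{-1/2}$-Lipschitz in the Hilbert--Schmidt norm. So $t_{k,\epsilon}$ and $d_\epsilon$ are Lipschitz with constant $C(\epsilon N)^{-1/2}$. The covariance of $\X$ is at most $C/T$. By Gaussian concentration, each of them deviates from its median by more than $\delta/4$ with probability at most $2e^{-c\epsilon\delta^2N^2}$.

In the ensemble $\Q'$, (\ref{sv}) shows that the median of $d_\epsilon$ is at most $C\epsilon$. The median of $t_{k,\epsilon}$ is then within $C\epsilon+o(1)$ of $m_k'$. Choosing $\epsilon$ small compared with $\delta$, we obtain for large $N$
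\begin{equation}
\mathbb P_{\Q'}\left(|t_k-m_k'|>\delta\right)\le e^{-c_\delta N^2}.
\label{up}
\end{equation}
The bounds (\ref{low}) and (\ref{up}) can hold for all $\delta$ only if $m_k=m_k'$. By (\ref{inv}), $\mu$ and $\mu'$ have the same moments, so they are equal. $\square$

\end{document}
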